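# Last-Iterate Convergence of DiL-piKL via a Change of Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

DiL-piKL is a planning algorithm that regularizes each player toward an anchor policy, with a randomly drawn regularization strength. Bakhtin et al. (2022) showed that it has logarithmic regret and that, in two-player zero-sum games with sampled actions, its last iterate converges to the regularized Bayes-Nash equilibrium. We give a short proof of both results. We rewrite the algorithm as Hedge with the equilibrium as its prior, after which Hölder's inequality and Hoeffding's lemma control the distance to equilibrium. The resulting convergence bound keeps the original leading constants and no longer depends on the anchor policies. The original finite-time statements need some corrections, which we justify with counterexamples.

## 1 Introduction

In two-player zero-sum (2p0s) games, no-regret learning drives the *average* policy to equilibrium. However, the current policy may cycle forever (Mertikopoulos et al., 2018). Regularization can prevent this, and some algorithms are regularized by design. For example, piKL (Jacob et al., 2022) penalizes divergence from a model of human play.

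Bakhtin et al. (2022) extended piKL to DiL-piKL, in which each player draws a regularization strength on every iteration, and used it to build an agent for no-press Diplomacy. Their main theorem says that in 2p0s games the current policies converge in expectation, with high probability, and almost surely. Their proof converts the update into a mirror-descent step and applies a three-point identity. It then controls a two-term potential using strong monotonicity, Young's inequality and Pinsker's inequality.

In this work, we replace these steps with one substitution. Expressing the anchor in terms of the equilibrium turns DiL-piKL into Hedge with a decreasing learning rate. The distance to equilibrium becomes the usual log-partition potential of Hedge, and the regularized utilities play no further part in the argument. One elementary lemma about this potential gives both the convergence theorem and the regret bound.

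## 2 Background and Prior Work

We know of no other proof of the convergence theorem for DiL-piKL, but related updates have been studied. Munos et al. (2023) and Chen et al. (2026, Lemma 6.7) combine a one-step mirror-descent inequality with the equilibrium inequalities of the regularized game. Fiegel et al. (2026) adapt the former method to bandit feedback. These results concern a single regularization strength, with play initialized at the anchor in the latter two. Our proof uses neither a mirror-descent inequality nor an estimate of the regularization term.

Our ingredients have precedents. Cen et al. (2021) subtract the logit equation of the equilibrium from the update in their analysis of extragradient methods. Conservation of the divergence from an interior equilibrium in continuous time appears in Mertikopoulos et al. (2018). The analysis of Hedge with decreasing learning rates through Jensen's inequality and Hoeffding's lemma is standard (see Chernov, 2010).

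Our regret proof is an entropic form of the analysis of regularized dual averaging (Xiao, 2010). Chen and Zhang (2026, Lemma 5.1) treat a follow-the-leader variant. The weighted distance and the final concentration step are taken from Bakhtin et al. (2022).

### 2.1 Regularized Bayesian games

Player $i$ has $n_i$ actions, payoffs in $[-W,W]$, and an **anchor policy** $\tau_i$ of full support. The player's **type** $\lambda$ is drawn from a distribution $\beta_i$ with finite support $\Lambda_i\subset(0,\infty)$. Facing a payoff vector $u$, type $\lambda$ values a policy $p$ at
$$
\tilde u_{i,\lambda}(p,u)=\langle u,p\rangle-\lambda\,\mathrm{KL}(p\,\|\,\tau_i).
$$
Products, exponentials and logarithms of vectors are coordinatewise. A bar denotes the average over types, as in $\bar\pi_i=\mathbb E_{\lambda\sim\beta_i}[\pi_{i,\lambda}]$.

In a 2p0s game the payoff matrices are $A_1=A$ and $A_2=-A^\top$. A **Bayes-Nash equilibrium** is a family $(\pi^*_{i,\lambda})$ in which every type maximizes its value against $u_i^*=A_i\bar\pi^*_{-i}$. By the Gibbs identity, Lemma 1(a) below, this is equivalent to
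$$
\pi^*_{i,\lambda}\propto\tau_i\,e^{u_i^*/\lambda}. \tag{1}
$$
After normalization, the right side is a continuous function of the family. An equilibrium therefore exists by Brouwer's theorem. Uniqueness will follow from convergence.

### 2.2 DiL-piKL

On iteration $t$, player $i$ draws $\lambda\sim\beta_i$ and then an action $a_i^t\sim\pi^t_{i,\lambda}$. The player observes the payoff vector $u_i^t=u_i(\cdot,a^t_{-i})$. For a parameter $\eta>0$, the policies are
$$
\pi^{t+1}_{i,\lambda}\propto\exp\left\{\frac{u_i^1+\dots+u_i^t+\lambda t\log\tau_i}{w_t}\right\},
\qquad w_t=\lambda t+\frac1\eta,\qquad t\ge0. \tag{2}
$$
This is Algorithm 1 of Bakhtin et al. with the temperature $\kappa_t=1/(\eta t)$ used in their theorems. The first policy $\pi^1_i$ is uniform for every type. We drop the subscripts $i,\lambda$ when they are fixed.

## 3 Theoretical Properties of DiL-piKL

### 3.1 Changing the anchor

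Take any vector $v$ and let $q\propto\tau e^{v/\lambda}$. Up to an additive constant, $\lambda t\log\tau=(w_t-1/\eta)\log q-tv$. So (2) can be written as
$$
\pi^{t+1}\propto q\,e^{y^t/w_t},\qquad y^t=-\frac{\log q}{\eta}+\sum_{s=1}^t(u^s-v). \tag{3}
$$
This is Hedge with prior $q$, learning rate $1/w_t$, initial score $y^0$ and payoffs $u^t-v$.

The choice $v=0$ gives $q=\tau$ and yields the regret bound. The choice $v=u^*$ gives $q=\pi^*$ by (1) and yields convergence. In that case the first-order change in the Hedge potential is $\langle u^t-u^*,\pi^t-\pi^*\rangle$, and these terms cancel in expectation between the two players.

### 3.2 Guarantees

**Theorem 1 (Regret).** *In any game, for any player, type, sequence of opponent actions, policy $p$ and $T\ge1$,*
$$
\sum_{t=1}^T\big[\tilde u(p,u^t)-\tilde u(\pi^t,u^t)\big]\le
\min\left\{2W+\frac{W^2(1+\log T)}{2\lambda},\ \frac{\eta W^2T}{2}\right\}+\frac{\log n_i}{\eta}+\lambda\,\mathrm{KL}(\pi^1\|\tau).
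$$

For the main theorem, define for $T\ge2$
$$
D^T=\sum_{i=1}^2\mathbb E_{\lambda\sim\beta_i}\Big[(\lambda+\kappa_{T-1})\,\mathrm{KL}(\pi^*_{i,\lambda}\|\pi^T_{i,\lambda})\Big],
$$
$$
B_T=\frac{\log(n_1n_2)}{\eta}+\sum_{i=1}^2\mathbb E_{\lambda\sim\beta_i}\min\left\{\frac{W^2(5+\log T)}{2\lambda},\ 4W+\frac{\eta W^2T}{2}\right\}.
$$
A bound on $D^T$ covers all types at once, since $\mathrm{KL}(\pi^*_{i,\lambda}\|\pi^T_{i,\lambda})\le D^T/(\lambda\beta_i(\lambda))$.

**Theorem 2 (Last-iterate convergence in 2p0s games).** *The regularized 2p0s game has a unique Bayes-Nash equilibrium. If both players run DiL-piKL, the following hold.*

*(a) For every $T\ge2$, $\ \mathbb E[D^T]\le B_T/(T-1)$.*

*(b) For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
D^T\le\frac{B_T}{T-1}+4W\sqrt{\frac{2\log(1/\delta)}{T}}.
$$

*(c) Almost surely, $\mathrm{KL}(\pi^*_{i,\lambda}\|\pi^T_{i,\lambda})\to0$ for both players and all types.*

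The rate in (a) is $O(\log T/T)$ for fixed $\eta$. For $\eta=1/\sqrt T$ it is $O(1/\sqrt T)$, however small the types are.

Part (c), together with uniqueness, is exactly Theorem 2 of Bakhtin et al. Parts (a) and (b) are the rates in their Theorems 4 and 5, which are false as printed. Appendix B gives the corrections and counterexamples. Compared with the corrected bound, (a) removes the anchor-dependent term and is at most $(T+12)/(T-1)$ times what remains, uniformly in all parameters. Part (b) halves the deviation constant and needs no union bound over types.

## 4 Discussion

The proof is short for two reasons. First, the anchor and the equilibrium differ by an exponential tilt, so either can serve as the prior of Hedge. Second, when the equilibrium is the prior, regularization only raises the temperature $w_t$, which can only lower the potential. The zero-sum assumption enters once, in equation (5).

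Like the original theorems, ours concern the schedule $\kappa_t=1/(\eta t)$. Further work could treat the data-dependent schedule used in the Diplomacy experiments.

## Appendix A: Proofs of the Guarantees

We use two textbook facts (Cesa-Bianchi and Lugosi, 2006, Appendix A).

- **Hoeffding's lemma.** If $X$ lies in an interval of length $c$, then $\log\mathbb E\,e^{X-\mathbb EX}\le c^2/8$.
- **Azuma–Hoeffding inequality.** Suppose each of $N$ martingale differences lies, given the past, in an interval of length $c$. Then their sum is at most $c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

For a distribution $q$ of full support, a vector $y$ and $w>0$, let
$$
F(y,w)=w\log\langle q,e^{y/w}\rangle-\langle q,y\rangle,\qquad m(w)=\min\left\{\frac{W^2}{2w},\,2W\right\}.
$$

**Lemma 1.** *Let $r$ be the distribution proportional to $q\,e^{y/w}$.*

*(a) For every distribution $p$,*
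$$F(y,w)=\langle y,p-q\rangle-w\,\mathrm{KL}(p\|q)+w\,\mathrm{KL}(p\|r).$$
*In particular, $F(y,w)=w\,\mathrm{KL}(q\|r)$.*

*(b) For every vector $z$ and $w'>0$,*
$$F(y+z,w+w')\le F(y,w)+F(z,w').$$
*In particular, $F$ is nonincreasing in $w$.*

*(c) If $\|g\|_\infty\le W$, then*
$$0\le F(y+g,w)-F(y,w)-\langle g,r-q\rangle\le m(w).$$
*In particular, $F(g,w)\le m(w)$.*

*Proof.* For (a), average the identity $w\log(r/q)=y-w\log\langle q,e^{y/w}\rangle$ under $p$.

Part (b) is Hölder's inequality under $q$, with exponents $(w+w')/w$ and $(w+w')/w'$.

In (c), the middle expression equals $w\log\mathbb E_{a\sim r}\,e^{(g(a)-\langle g,r\rangle)/w}$. It is nonnegative by Jensen's inequality and at most $W^2/(2w)$ by Hoeffding's lemma. It is at most $2W$ because $g(a)-\langle g,r\rangle\le2W$.

The three special cases are $p=q$, $z=0$ and $y=0$. ∎

The next two subsections are independent of each other.

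### A.1 Regret Analysis

*Proof of Theorem 1.* Use (3) with $v=0$ and $q=\tau$. Write $F_t=F(y^t,w_t)$ and $h(p)=\lambda\,\mathrm{KL}(p\|\tau)$. Apply Lemma 1(a) with $p=\pi^{t+1}$ at the temperatures $w_t$ and $w_{t-1}$, and then Lemma 1(c):
$$
F_t+h(\pi^{t+1})\le F(y^t,w_{t-1})\le F_{t-1}+\langle u^t,\pi^t-\tau\rangle+m(w_{t-1}).
$$
For any $p$, Lemma 1(a) at times $T$ and $0$, with $\mathrm{KL}(p\|\pi^1)\le\log n_i$, gives
$$
F_T-F_0\ge\sum_{t=1}^T\langle u^t,p-\tau\rangle-T\,h(p)-\frac{\log n_i}{\eta}.
$$
Sum the first display over $t$ and use $\sum_t h(\pi^t)\le h(\pi^1)+\sum_t h(\pi^{t+1})$. Comparing with the second display bounds the regret by
$$
\frac{\log n_i}{\eta}+h(\pi^1)+\sum_{t=0}^{T-1}m(w_t).
$$
The first branch of the minimum follows from $m(w_0)\le2W$ and $w_t\ge\lambda t$. The second follows from $w_t\ge1/\eta$. ∎

### A.2 Convergence of the Last Iterate

Fix any equilibrium $(\pi^*_{i,\lambda})$.

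**Proposition 1.** *For every player, type, sequence of actions and $T\ge2$,*
$$
w_{T-1}\,\mathrm{KL}(\pi^*\|\pi^T)\le\frac{\log n_i}{\eta}+2m(\lambda/2)+\sum_{t=2}^{T-1}\Big(m(w_{t-1})+\langle u^t-u^*,\pi^t-\pi^*\rangle\Big).
$$

*Proof.* Use (3) with $v=u^*$ and $q=\pi^*$. Note that $\|u^*\|_\infty\le W$ and $y^t+u^*=y^{t-1}+u^t$. We evaluate the potential midway through step $t$, setting $\Psi^t=F(y^t+u^*,\,w_t-\lambda/2)$. For $t\ge2$,
$$
\begin{aligned}
\Psi^t-\Psi^{t-1}&\le F(y^{t-1}+u^t,w_{t-1})-F(y^{t-1}+u^*,w_{t-1})\\
&\le\langle u^t-u^*,\pi^t-\pi^*\rangle+m(w_{t-1}).
\end{aligned}
$$
The first inequality is monotonicity in $w$. The second is Lemma 1(c) with $r=\pi^t$, using the upper bound for $g=u^t$ and the lower bound for $g=u^*$.

At the two ends, Lemma 1(b) gives
$$
\Psi^1\le F(y^0,w_0)+F(u^1,\lambda/2),\qquad
F(y^{T-1},w_{T-1})\le\Psi^{T-1}+F(-u^*,\lambda/2).
$$
The last term in each is at most $m(\lambda/2)$. By Lemma 1(a), $F(y^t,w_t)=w_t\,\mathrm{KL}(\pi^*\|\pi^{t+1})$, which at $t=0$ is at most $(\log n_i)/\eta$. Adding the inequalities proves the claim. ∎

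*Proof of Theorem 2.* Since $w_t\ge\max\{\lambda t,1/\eta\}$,
$$
2m(\lambda/2)+\sum_{t=1}^{T-2}m(w_t)\le\min\left\{\frac{W^2(5+\log T)}{2\lambda},\ 4W+\frac{\eta W^2T}{2}\right\}.
$$
Average Proposition 1 over types and add the two players. With $d_i^t=\bar\pi_i^t-\bar\pi_i^*$ and $w_{T-1}=(T-1)(\lambda+\kappa_{T-1})$, this gives
$$
(T-1)D^T\le B_T+\sum_{t=2}^{T-1}X_t,\qquad X_t=\sum_{i=1}^2\langle u_i^t-u_i^*,d_i^t\rangle. \tag{4}
$$
Condition on the play before iteration $t$. Then $d_i^t$ is fixed and $u_i^t-u_i^*$ has mean $A_id^t_{-i}$, so
$$
\mathbb E[X_t\mid\text{past}]=\langle Ad_2^t,d_1^t\rangle-\langle A^\top d_1^t,d_2^t\rangle=0. \tag{5}
$$

(a) Take expectations in (4).

(b) We have $|\langle u_i^t,d_i^t\rangle|\le2W$, so given the past, $X_t$ lies in an interval of length $8W$. By Azuma–Hoeffding, the sum in (4) is at most $4W\sqrt{2(T-2)\log(1/\delta)}$ with probability at least $1-\delta$. Divide by $T-1\ge\sqrt{T(T-2)}$.

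(c) Apply (b) with $\delta=T^{-2}$. Since $B_T=O(\log T)$, the Borel–Cantelli lemma gives $D^T\to0$ almost surely.

The equilibrium was arbitrary and the iterates cannot have two limits, so the equilibrium is unique. ∎

## Appendix B: Comparison with the Original Statements

This appendix is not used in the proofs. Bakhtin et al. state their convergence rates in terms of
$$
C_T=\frac1T\left(\rho+\frac{\log n_i}{\eta}+\frac{W^2}{2}\sum_{j=1}^2\mathbb E_{\lambda\sim\beta_j}\min\left\{\frac{2\log T}{\lambda},\eta T\right\}\right),
$$
where their definitions give $\rho=-2\sum_j\mathbb E_{\beta_j}[\lambda]\,\mathrm{KL}(\pi_j^1\|\tau_j)$. Their Theorem 4 implies $\mathbb E[D^T]\le C_T$. Their Theorem 5(a) bounds each type's expected divergence by $C_T/\lambda$. Their Theorem 5(b) says that, with probability at least $1-\delta$, the divergence exceeds its mean by at most $(8W/\lambda)\sqrt{2\log(|\Lambda_i|/\delta)/T}$.

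**The sign of $\rho$.** With zero payoffs, nonuniform anchors and large $\eta$, $C_T$ is negative. The intended term is $|\rho|$. Our bound does not need it.

**Both action counts are needed.** The original proof produces $2\log(n_1n_2)/\eta$, and this cannot be replaced by $(\log n_i)/\eta$. Take uniform anchors, single types with $\lambda_1=1$, $T=10^4$ and $\eta=1/100$. Let $A$ have one column $(-1,-1)^\top$ and $n_2-1$ columns $(0,1)^\top$.

By (2), Player 2 chooses the first column with probability at most $e^{200}/n_2$ on each iteration. For large $n_2$ it is therefore very likely never chosen, and then $\pi_1^T\propto(1,e^c)$ with $c>0.99$. As $\lambda_2\to0$, however, $\pi_2^*$ concentrates on that column and $\pi_1^*$ becomes uniform. Player 1's expected divergence then exceeds $0.1$, while $C_T<0.02$.

**The per-type bound needs the factor $1/\beta_i(\lambda)$.** In matching pennies with payoffs $\pm1$ and uniform anchors, the equilibrium is uniform and
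$$
\mathrm{KL}(\pi^*\|\pi^2)=\log\cosh\frac{1}{\lambda+1/\eta}. \tag{6}
$$
Give each player type $1$ with probability $\varepsilon$ and type $1/\varepsilon$ otherwise, and set $\eta=1/\varepsilon$. As $\varepsilon\to0$, we have $C_2=O(\varepsilon)$, while the divergence of type $1$ tends to $\log\cosh1$.

**Part (b) must be centered at the bound on the mean.** This is what the original argument supports. Centering at the mean itself is false, even with a single type.

Take $T=10^4$, $n=20T$ and $\varepsilon=n^{-2}$. Consider a game with antisymmetric payoffs whose actions are rungs $1,\dots,n$ and $n$ identical safe actions. Rung $a$ earns $1-\varepsilon a$ against any lower rung, and a safe action earns $\varepsilon$ against any rung. Use uniform anchors and $\eta=\lambda^{-2}$, and let $\lambda\to0$.

In the limit, $\pi^*$ is supported on safe actions, and every move after the first is a best response to the opponent's history. Moreover, $\lambda\,\mathrm{KL}(\pi^*\|\pi^T)$ tends to
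$$Z=\max_aQ(a)-Q(\text{safe})\in[0,1],$$
where $Q$ is the average observed payoff vector.

With probability $1/4$, both players open with safe actions and keep playing them, so $Z=0$. Hence $\mathbb EZ\le3/4$. With probability $(19/40)^2>1/5$, both open with rungs at most $n-T$. Each then always plays one rung above the opponent's highest so far, giving $Z\ge1-2/n$. Thus $Z>\mathbb EZ+0.2$ with probability greater than $1/5$. The printed statement with $\delta=1/5$ allows a deviation of less than $0.15$.

**The constants.** Let $S_T$ be $C_T$ with $\rho$ deleted and $\log n_i$ replaced by $2\log(n_1n_2)$. The corrected original bound is then $S_T+|\rho|/T$. We may assume $n_i\ge2$, since the terms of a player with one action can be omitted from $B_T$. For $T\ge2$,
$$
4W\le\frac{\log n_i}{\eta}+6\eta W^2,\qquad 5+\log T\le\Big(1+\frac{12}{T}\Big)\,2\log T.
$$
The first inequality follows from AM–GM. The second follows from $T(5-\log T)\le\min\{5T,e^4\}\le24\log T$. Together they give
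$$
\frac{B_T}{T-1}\le\frac{T+12}{T-1}\,S_T.
$$
Some factor above $1$ is needed for small $T$. In (6) with the single type $\lambda=1$ and $\eta\to\infty$, we have $\rho=0$ and $D^2\to2\log\cosh1>0.86$, while $S_2\to\log2$.

**The regret bound.** The printed bound is
$$
\frac{W^2}{4}\min\left\{\frac{2\log T}{\lambda},\eta T\right\}+\frac{\log n_i}{\eta}-\lambda\,\mathrm{KL}(\pi^1\|\tau).
$$
Our Theorem 1 has the same coefficient of $\log T$. It reverses the last sign, adds a constant to the logarithmic branch, and doubles the other branch.

At $T=1$, the comparator $\tau$ gives regret $\lambda\,\mathrm{KL}(\pi^1\|\tau)+\langle u^1,\tau-\pi^1\rangle$ for all $\lambda$ and $\eta$. So the sign must change and an additive constant is needed.

For the other branch, take a uniform anchor, $\eta=1$ and payoffs alternating between $(1,-1)$ and $(-1,1)$. As $\lambda\to0$, the regret at even $T$ tends to $(T/2)\tanh1$, which exceeds $T/4+\log2$ for large $T$.
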